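# Local minima in model selection for primal SVR

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many local minima the cross-validation error of least squares support vector regression has, and where they lie. We consider $T$-fold cross-validation over $G$ tube widths, one per group of samples, for $\ell$ samples from a linear model with $n$ features and symmetric noise. If $Tn>2G$, the number of interior local minima divided by $\ell^{G/2}$ converges in distribution to a weighted local time of an explicit random field. Almost all of these minima have one training point from each group exactly on its tube. If $Tn>G$, then with probability tending to one the global minimizer is also a kink: no partial derivative exists in any width that is not at a bound. The threshold $Tn>G$ is exact. Thus the points where implicit differentiation fails have measure zero, but they are the points that cross-validation selects on large datasets.

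**Keywords** Model selection · Cross-validation · Support vector regression · Bilevel programming · Local time

## 1 Introduction

Support vector regression (SVR) ignores residuals that fall inside a tube of width $\epsilon$. The width is usually selected by cross-validation (CV), which is a bilevel program (Bennett et al. 2006). Moore et al. (2011) gave two primal algorithms for this program, the implicit gradient method ImpGrad and the penalty method PBP. They also studied multiSVR, in which each of $G$ groups of samples has its own width and tradeoff parameter.

The CV objective can fail to be differentiable when a training point lies exactly on the tube. Moore et al. attribute the erratic behavior of ImpGrad on small datasets to such points, and argue that they matter less on large ones. A single point does have less influence as the dataset grows, but the kinks also become more numerous. This paper asks which effect wins. On a large random dataset, do the minima of the CV objective avoid the kinks, and how many minima are there?

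Earlier work gives reasons to expect that kinks can be ignored. Feng and Simon (2018) report that the validated lasso penalty never fell at a knot of the solution path in 500 simulations. Bertrand et al. (2022) differentiate nonsmooth inner problems under a nondegeneracy assumption. Jiang et al. (2026) prove that, for a prevalent set of bilevel programs, strict complementarity holds at almost every outer-level point, although it cannot in general be arranged everywhere. These results do not say how likely it is to fail at the solution.

Less is known about the number of minima. Stephenson et al. (2021) exhibit ridge regression problems whose CV loss has two local optima. They prove quasiconvexity with probability tending to one for certain well-specified linear models, and they ask how many optima can occur and what happens beyond ridge regression. Solution paths can have exponentially many pieces on specially constructed data (Gärtner et al. 2012; Mairal and Yu 2012). Maillard (2021) approximates CV curves in density estimation using Brownian motion.

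We show that for SVR in a well-specified model the kinks win. The number of local minima grows like $\ell^{G/2}$, and the global minimum lies at a kink in every width that is not at a bound. To our knowledge, this is the first limit law for a diverging number of local minima of a CV objective, and the first proof that strict complementarity typically fails at a cross-validated solution.

The proofs rest on one observation about SVR. Samples deep inside the tube affect validation but not training, so their noise acts as a smooth random linear perturbation of the outer-level objective. We combine this with several classical ideas. The count is an analogue of the limit law for level crossings of a random walk (see Mijatović and Vysotsky 2018). Its proof uses the second moment method for occupation densities and projections (Geman and Horowitz 1980; Kaufman 1968) and expansions of the type introduced by Bahadur (1966). Our treatment of the global minimum is motivated by Sinai (1992), who showed that integrated Brownian motion with a parabolic drift touches its convex minorant on a very small set.

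Section 2 fixes notation, and Sect. 3 states the problem and its limit. Section 4 presents the two theorems. Section 5 develops the lemmas that they share, and Sect. 6 concludes. The theorems are proved in Appendices A and B.

## 2 Notation and definitions

The transpose of $x$ is $x'$, and $r_+=\max(r,0)$. Define
$$\operatorname{sg}(r,e)=\operatorname{sign}(r)\,\mathbf 1\{|r|>e\},\qquad \psi(r,e)=\operatorname{sign}(r)(|r|-e)_+ .$$
For an $N\times k$ matrix $X$, let $\operatorname{vol}X=\det(X'X)^{1/2}$. Lebesgue measure is written $\operatorname{Leb}$. For a fixed bounded set $\mathcal K\subset\mathbb R^N$ and any measurable $S\subset\mathbb R^k$, a change of variables gives
$$\operatorname{Leb}\{V\in\mathcal K: X'V\in S\}\le K\operatorname{Leb}(S)/\operatorname{vol}X. \tag{1}$$

The asymptotic parameter is $m$. The letters $K$ and $c$ denote positive constants that do not depend on $m$. A quantity is $\tilde O(b_m)$ if it is $O(m^\eta b_m)$ for every $\eta>0$, in probability when it is random. We fix a continuous, compactly supported probability density $k$ on $\mathbb R^G$ and put $k_\delta(z)=\delta^{-G}k(z/\delta)$.

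## 3 Cross-validation for multi-group SVR

### 3.1 Bilevel problem

There are $T\ge2$ folds and $G\ge1$ groups. Each fold contains a *block* of $m$ samples from each group, so $\ell=TGm$. Sample $j$ is $(x_j,y_j)\in\mathbb R^{n+1}$, and its group is $g(j)$. The numbers $T$, $G$ and $N=Tn$ are fixed. The widths range over $E=[\epsilon_-,\epsilon_+]^G$, where $0<\epsilon_-<\epsilon_+$. The tradeoffs $C_g>0$ are fixed unless stated otherwise. The inner-level problems and the outer-level objective are
$$w_t(\epsilon)=\arg\min_w\ \tfrac12w'Rw+\tfrac12\sum_{j\notin\text{fold }t}C_{g(j)}\big(|y_j-x_j'w|-\epsilon_{g(j)}\big)_+^2, \tag{2}$$
$$\mathcal L(\epsilon)=\frac1\ell\sum_{t=1}^T\sum_{j\in\text{fold }t}\big(y_j-x_j'w_t(\epsilon)\big)^2 . \tag{3}$$
With $R=I$ this is problem (14)–(16) of Moore et al. (2011). We allow any fixed positive definite $R$, so that whitening the features loses no generality.

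We assume that $y_j=x_j'w_0+\xi_j$, where all $x_j$ and $\xi_j$ are independent and satisfy the following conditions.

(M1) The $x_j$ are identically distributed and bounded, have a density, and satisfy $\mathbb E\,xx'=I$.

(M2) The $\xi_j$ in group $g$ share a symmetric law with a finite exponential moment. Their absolute value has a density $f_g$ that is positive and Lipschitz on $[0,2\epsilon_+]$.

Gaussian and Laplace noise satisfy (M2). Write $q_g(e)=\int_e^\infty f_g$.

A *pair* $p=(j,t)$ consists of a sample and a fold that does not contain it. Its residual is $r_p=y_j-x_j'w_t(\epsilon)$. The pair is *on the tube* if $|r_p|=\epsilon_{g(j)}$. In the quadratic programming form of (2), this is a failure of strict complementarity. A *corner* is an interior point of $E$ at which every group has a pair on the tube. A coordinate $\epsilon_g$ is *free* if $\epsilon_-<\epsilon_g<\epsilon_+$.

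### 3.2 Limiting objective

Stack the vectors $u_t=\sqrt m(w_t-w_0)$ into $u(\epsilon)\in\mathbb R^N$. Then $\ell\mathcal L=\sum_j\xi_j^2+2Z_m$, where
$$Z_m(\epsilon)=\tfrac12u(\epsilon)'Qu(\epsilon)-V_m'u(\epsilon). \tag{4}$$
Here $Q$ is block diagonal with blocks $m^{-1}\sum_{j\in\text{fold }t}x_jx_j'$, and $V_m$ has components $m^{-1/2}\sum_{j\in\text{fold }t}x_j\xi_j$.

Define $P$ on $\mathbb R^N$ by $(Pz)_t=\sum_{s\ne t}z_s$. It is symmetric with eigenvalues $T-1$ and $-1$, so $\|Pz\|\ge\|z\|$. Let $W_1,\dots,W_G$ be independent standard Brownian motions in $\mathbb R^N$, and put
$$B_g(e)=W_g(q_g(e)),\quad A_g(e)=\int_e^\infty B_g(y)\,dy,\quad h(\epsilon)=(T-1)\sum_gC_gq_g(\epsilon_g),\quad \kappa_g=\frac{C_g}{h}.$$
The limits of $u$, $V_m$ and $Z_m$ are
$$U(\epsilon)=\sum_g\kappa_gPA_g(\epsilon_g),\qquad V=\sum_gA_g(0),\qquad Z=\tfrac G2\|U\|^2-V'U. \tag{5}$$
We have $\nabla Z=J'a$, where $a=GU-V$ and the Jacobian $J$ of $U$ has columns
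$$J_g=\kappa_g\big[(T-1)f_g(\epsilon_g)U-PB_g(\epsilon_g)\big]. \tag{6}$$
Almost surely $J$ is Hölder continuous of every order below $1/2$.

## 4 Minima of the cross-validation objective

### 4.1 Number of local minima

Let $\mu_m$ be the counting measure of the local minimizers of $\mathcal L$ in the interior of $E$. With $\gamma(b)=\mathbb E|x'b|$, define
$$\omega(\epsilon)=\prod_{g=1}^G\Big[\frac{T-1}{2}\,\kappa_g(\epsilon)f_g(\epsilon_g)\sum_{t=1}^T\gamma(a_t(\epsilon))\Big].$$

**Theorem 1** (Number of Local Minima) *Let $Tn>2G$. There is a finite random measure $\Lambda$ on $E$ such that, for every continuous $\phi$,*
$$\Lambda(\phi)=\lim_{\delta\to0}\int_E\phi(\epsilon)\,\omega(\epsilon)\,k_\delta(\nabla Z(\epsilon))\,d\epsilon \tag{7}$$
*in probability. Furthermore:*

(a) *$m^{-G/2}\mu_m$ converges in distribution to $\Lambda$.*

(b) *$\mathbb P(\Lambda(O)>0)>0$ for every nonempty open $O\subset E$.*

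(c) *All but $o_P(m^{G/2})$ of the interior local minimizers are corners.*

(d) *If $G=1$, then $\lim_{c\downarrow0}\limsup_m\mathbb P\big(0<\mu_m(E)<c\sqrt m\big)=0$.*

Part (d) says that ordinary SVR has either no interior local minimum or on the order of $\sqrt\ell$ of them.

### 4.2 Location of the global minimum

Theorem 1 leaves open the possibility that the best minimum is one of the rare smooth ones. The next result excludes this.

**Theorem 2** (Optimal Tubes Touch the Data)

(a) *Let $Tn>G$. With probability tending to one, every global minimizer $\hat\epsilon$ has at least as many pairs on the tube as it has free coordinates. Moreover $\mathcal L(\epsilon)\ge\mathcal L(\hat\epsilon)+c_m\|\epsilon-\hat\epsilon\|$ for $\epsilon\in E$ near $\hat\epsilon$, with a random $c_m>0$. In particular, $\mathcal L$ has no partial derivative at $\hat\epsilon$ in any free coordinate.*

(b) *Let $Tn\ge4G$. The first assertion of (a) also holds when $\epsilon$ is optimized jointly with $C$ in a compact box of $(0,\infty)^G$.*

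(c) *In both cases, the probability that all widths are free at every global minimizer has a positive lower limit.*

(d) *Let $Tn\le G$. The probability that $\mathcal L$ is differentiable at some interior global minimizer has a positive lower limit.*

The experiments of Moore et al. have $T=5$, $n\ge25$ and $G\le5$. These values meet the dimension conditions of Theorem 1 and Theorem 2(a)–(b).

## 5 Structure of the cross-validation objective

### 5.1 Cells

A *pattern* $\sigma$ assigns a value in $\{-1,0,1\}$ to each pair. It is *admissible* at $\epsilon$ if $\sigma_p=\operatorname{sg}(r_p,\epsilon_{g(j)})$, except that a pair on the tube may also take the value $\operatorname{sign}(r_p)$. For an admissible pattern, the optimality condition of (2) reads
$$H_t^\sigma w_t=\sum_jC_{g(j)}\sigma_{jt}^2x_j(y_j-\sigma_{jt}\epsilon_{g(j)}),\qquad H^\sigma_t=R+\sum_jC_{g(j)}\sigma_{jt}^2x_jx_j'. \tag{8}$$
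Hence the subset of $E$ where $\sigma$ is admissible is a convex polytope, which we call a *cell*. On this cell $u$ is affine, and its Jacobian $J^\sigma$ has blocks
$$J^\sigma_{tg}=-C_g(H_t^\sigma/m)^{-1}S^\sigma_{tg}/\sqrt m,\qquad S_{tg}^\sigma=\sum_{g(j)=g}\sigma_{jt}x_j. \tag{9}$$

### 5.2 Gaussian approximation

Call a sample *quiet* if $|\xi_j|\le\epsilon_0:=\epsilon_-/2$. The *reduced data* are obtained by setting the noise of every quiet sample to zero. Write $\rho_j(z)=\xi_j-x_j'z/\sqrt m$, so that $r_{jt}=\rho_j(u_t)$.

**Lemma 1** *The datasets and the $W_g$ can be constructed on one probability space, with a $\sigma$-field $\mathcal G$, so that the following hold.*

(a) *The reduced data and the restrictions of $A_g,B_g$ to $[\epsilon_-,\epsilon_+]$ are $\mathcal G$-measurable, and $V$ has a positive density given $\mathcal G$. With probability tending to one, $V_m=V$ and reducing the data does not change $u$.*

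(b) *$H_t^\sigma/m-hI=\tilde O(m^{-1/2})$, while $u-U$, $J^\sigma-J$ and $Q-GI$ are $\tilde O(m^{-1/4})$. These bounds are uniform over $\epsilon$, admissible $\sigma$, and $C$ in a compact subset of $(0,\infty)^G$.*

(c) *Uniformly over $\|z\|\le\log m$ and $e\in[3\epsilon_-/4,3\epsilon_+/2]$, only $o_P(\log m)$ samples satisfy $\big||\rho_j(z)|-e\big|\le1/m$. With probability tending to one, for every such $e$ at most $K\sqrt m$ samples satisfy $\big||\xi_j|-e\big|\le m^{-1/2}$.*

*Proof* Take a grid of mesh $m^{-1/2}$ in $z$ and $1/m$ in $e$. It has polynomially many points. Each count in (c) is dominated by a sum of independent indicators attached to a nearby grid point, with mean $O(1)$ or $O(\sqrt m)$ respectively. Chernoff's bound gives (c).

By (c), rounding $(z,e)$ to the grid changes only $o_P(\log m)$ terms in the next two sums. Bernstein's inequality therefore gives, uniformly and for each block of group $g$,
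$$m^{-1}\sum_jx_jx_j'\mathbf 1\{|\rho_j(z)|>e\}=q_g(e)I+\tilde O(m^{-1/2}), \tag{10}$$
$$m^{-1/2}\sum_jx_j[\operatorname{sg}(\rho_j(z),e)-\operatorname{sg}(\xi_j,e)]=-f_g(e)z+\tilde O(m^{-1/4}). \tag{11}$$
In (11), each term is nonzero with probability $O(m^{-1/2}\log m)$, and the mean follows from (M2). Integrating (10) along the segment from $0$ to $z$ yields
$$m^{-1/2}\sum_jx_j[\psi(\rho_j(z),e)-\psi(\xi_j,e)]=-q_g(e)z+\tilde O(m^{-1/2}). \tag{12}$$

Next, order each block by decreasing $|\xi_j|$. The vectors $\operatorname{sign}(\xi_j)x_j$ are i.i.d., bounded and centered, have covariance $I$, and are independent of the $|\xi_j|$. The first $m$ partial sums of such vectors can be coupled with Brownian motion with maximal error $o_P(m^{1/4})$ (Einmahl 1989). The empirical tail function of $|\xi|$ is uniformly within $O_P(m^{-1/2})$ of $q_g$. Hence the block sums $m^{-1/2}\sum_jx_j\operatorname{sg}(\xi_j,e)$, stacked over folds, equal $B_g(e)+\tilde O(m^{-1/4})$ uniformly in $e$. Integrating in $e$ gives the same statement for $\psi$ and $A_g$. The range beyond $\log^2m$ is negligible by the exponential moment.

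By (12), the training gradient of fold $t$ at $w_0+z/\sqrt m$, divided by $\sqrt m$, is $h\,(z-U_t)+\tilde O(m^{-1/4})$. With probability tending to one it points outward on $\|z\|=\log m$, so $u_t$ lies inside this sphere and $u-U=\tilde O(m^{-1/4})$. Now (9)–(11) and (c) give the bounds on $H^\sigma_t$ and $J^\sigma$, and the central limit theorem gives the bound on $Q$. When $\|u_t\|\le\log m$, quiet samples are strictly inside the tube whatever their noise. Thus reduction does not change $u$.

It remains to arrange $V_m=V$. Let $\mathcal G$ be generated by the reduced data and by each $W_g$ on $[0,q_g(\epsilon_0)]$. The nonquiet part of $V_m$ converges in probability to $V^0=\sum_g[A_g(\epsilon_0)+\epsilon_0B_g(\epsilon_0)]$. The difference $V-V^0$ depends only on the later Brownian increments. It is normal with covariance $\tau^2I$, where $\tau^2=\sum_g\int_0^{\epsilon_0}y^2f_g(y)\,dy$.

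Given the reduced data, consider the characteristic function of the quiet part of $V_m$ in one fold. It converges pointwise, in probability, to $e^{-\tau^2\|\theta\|^2/2}$. A single quiet noise has a square integrable characteristic function, bounded in modulus at $s$ by $e^{-c\min(s^2,1)}$. Set aside the factors of the first $2n$ quiet samples, whose features form two bases. By Cauchy–Schwarz, their product has $L^1$ norm $O_P(m^{n/2})$. With probability tending to one, for every $\theta$ at least $cm$ other quiet samples satisfy $|\theta'x_j|\ge c\|\theta\|$. The product of the remaining factors is then at most $e^{-c\min(\|\theta\|^2,m)}$. So the characteristic functions converge in $L^1$. By Fourier inversion and Scheffé's lemma, the laws converge in total variation.

Finally, keep $\mathcal G$ and redraw the later Brownian increments independently of it. Redraw the quiet noises from their law given the reduced data, using a maximal coupling of $V_m$ with $V$. This gives (a) and preserves (b) and (c). □

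### 5.3 Nondegeneracy

**Lemma 2** *Let $N\ge G$. With probability tending to one, every admissible $J^\sigma$ is injective, simultaneously for all $C$ in a given compact box. For fixed $C$, with probability tending to one, exactly $G$ pairs are on the tube at every corner.*

*Proof* By Lemma 1, samples with $|\xi_j|>3\epsilon_+/2$ are outside the tube in every fold. We may therefore restrict attention to patterns in which each block has $n+G+1$ samples whose $\sigma_{jt}$ is nonzero and does not depend on $t$. Call these samples *far*. There are finitely many patterns, so fix one.

Choosing one far sample $i_s$ of group $g$ in each fold $s$ writes $(S^\sigma_{tg})_t$ as $P(\pm x_{i_s})_s$ plus an independent vector. These $G$ vectors are independent and have densities in $\mathbb R^N$. They are thus almost surely linearly independent, and (9) gives injectivity.

Now fix the features and $G+1$ distinct pairs that represent all groups. By (8), their residuals are affine in $(\xi,\epsilon)$. We claim that the gradients in $\xi$ are linearly independent. Suppose that $\sum\alpha_{jt}\nabla_\xi r_{jt}=0$, and put $b_t=(H^\sigma_t)^{-1}\sum_j\alpha_{jt}x_j$. The coordinate of an unchosen far sample $i$ in fold $s$ gives $x_i'(Pb)_s=0$. These $x_i$ span $\mathbb R^n$, so $b=0$. The coordinates of the chosen samples then give $\sum_t\alpha_{jt}=0$. At most one sample is chosen twice, so the coefficients of all other samples vanish. Then $b=0$ forces the last two to vanish as well.

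The $G+1$ tube equations therefore confine $(\xi,\epsilon)$ to finitely many affine spaces of dimension $\ell-1$. Their projections onto $\xi$ have probability zero. □

**Lemma 3** *Let $v(\epsilon,\tilde\epsilon)=\operatorname{vol}[J(\epsilon),J(\tilde\epsilon)]$.*

(a) *For each $\epsilon$, $J(\epsilon)$ has full rank almost surely. If $N>2G$, then $\iint_{E\times E}v^{-3/2}<\infty$ almost surely.*

(b) *If $N\ge4G$, then almost surely the $2G$ vectors $A_g(\epsilon_g),B_g(\epsilon_g)$ are linearly independent for all $\epsilon\in E$.*

(c) *Adding smooth functions to the $A_g$ on $[\epsilon_-,\epsilon_+]$ gives an equivalent law. This law has full support in the uniform norm.*

*Proof* (a) A coordinate of $B_g(e)$ or $A_g(e)$ is the integral of $\mathbf 1\{y>e\}$ or $(y-e)_+$ against white noise of intensity $f_g(y)\,dy$. The rows of $P^{-1}[J(\epsilon),J(\tilde\epsilon)]$ are therefore i.i.d. centered Gaussian vectors. Divide each column by its factor $-\kappa_g$. A combination of the entries of a row, with coefficients $(\theta,\tilde\theta)$, then has variance $\sum_g\int F_g^2f_g$, where
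$$F_g(y)=\theta_g\mathbf 1\{y>\epsilon_g\}+\tilde\theta_g\mathbf 1\{y>\tilde\epsilon_g\}+b_g(y-\epsilon_g)_++\tilde b_g(y-\tilde\epsilon_g)_+$$
and $|b_g|,|\tilde b_g|\le K\|(\theta,\tilde\theta)\|$.

For each $g$, call the entry belonging to the smaller of $\epsilon_g,\tilde\epsilon_g$ the *lower* entry. Between these two points, $F_g$ is affine and starts at the lower coefficient. So each lower entry has conditional variance at least $c|\epsilon_g-\tilde\epsilon_g|$ given all other entries. If the lower coefficients vanish, each $F_g$ is a single jump plus a function with Lipschitz constant $K\|(\theta,\tilde\theta)\|$. Looking beside the largest jump shows that the variance is then at least $c\|(\theta,\tilde\theta)\|^2$. The same argument at a single point gives full rank.

The covariance determinant is thus at least $c\prod_g|\epsilon_g-\tilde\epsilon_g|$. The volume of the Gaussian matrix is the square root of this determinant times independent chi variables with $N,\dots,N-2G+1\ge2$ degrees of freedom. Hence $\mathbb E\,v^{-3/2}\le K\prod_g|\epsilon_g-\tilde\epsilon_g|^{-3/4}$, which is integrable.

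(b) The matrix of these vectors has i.i.d. Gaussian rows with uniformly positive definite covariance. If its least singular value is below $r$, some column is within $Kr$ of the span of the others. This has probability $O(r^{N-2G+1})$. Since $N-2G+1>2G$, Hölder continuity and a union bound over finer and finer grids prove the claim.

(c) Given a smooth $\alpha$, choose a Lipschitz path $\zeta$ with $\zeta(0)=0$ and $\zeta(q_g(e))=-d\alpha/de$ on $[\epsilon_-,\epsilon_+]$. Adjust it on $(0,q_g(\epsilon_+))$ so that $\int_{\epsilon_+}^\infty\zeta(q_g(y))\,dy=\alpha(\epsilon_+)$. Adding $\zeta$ to $W_g$ adds $\alpha$ to $A_g$, and the Cameron–Martin theorem applies. Full support follows because smooth functions are dense. □

## 6 Conclusions

Points on the tube govern the minima of the CV objective on large datasets. They create on the order of $\ell^{G/2}$ local minima, and they pin down the global one. A convergence analysis that assumes differentiability or strict complementarity at an interior solution thus covers, in this model, an event of vanishing probability. An exact optimality test has to examine the subdifferential, as PBP does.

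This is compatible with the good performance that Moore et al. observed for ImpGrad on large datasets. By Lemma 4 below, each kink changes the gradient of $Z_m$ by only $O_P(\ell^{-1/2})$. By (4), the values of $\mathcal L$ on $E$ all lie within $O_P(1/\ell)$ of one another.

The results have limitations. They are asymptotic in fixed dimension, and we report no experiments. They require symmetric noise, a correct linear model and widths bounded away from zero. The training loss is not averaged, so the bias from regularization is asymptotically negligible. Two questions remain open. Does Theorem 1 hold for $G<Tn\le2G$? Does the dichotomy in Theorem 1(d) hold for several groups? For $G\ge2$ we have shown only that $\Lambda$ is nonzero with positive probability.

## Appendix A: Proof of Theorem 1

Both appendices use the following convention. It suffices to prove convergence along a further subsequence of any subsequence. We may therefore suppose that the conclusions of Lemmas 1 and 2 hold almost surely for large $m$. We compute $u$ from the reduced data, condition on $\mathcal G$, and treat $V_m=V$ as a free parameter. Everything else is deterministic, and constants may depend on $\mathcal G$. Since $V$ has a conditional density, local convergence in Lebesgue measure implies convergence in probability.

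The compact set $\{GU(\epsilon):\epsilon\in E\}$ has dimension at most $G$, so it is null. In this appendix $V$ ranges over a compact set $\mathcal K$ disjoint from it. Then $a_m=Qu-V$ satisfies $c\le\|a_m\|\le K$.

Put $\lambda=\log m$. Divide $[\epsilon_-,\epsilon_+]$ into $\lceil\sqrt m\rceil$ equal *long* intervals, and each of these into $\lceil\sqrt m\rceil$ equal *short* intervals. Their products are the *large* and *small* cubes.

By Lemma 1(b), each residual is $Km^{-1/2}$-Lipschitz in $\epsilon$. So a choice of one pair $p_g$ per group determines at most one corner, namely the fixed point of the contraction $\epsilon\mapsto(|r_{p_g}(\epsilon)|)_g$. By Lemma 1(c), a large cube contains at most $Km^{G/2}$ corners, and only $o(\lambda)$ pairs reach the tube within a given small cube. A small cube therefore meets $2^{o(\lambda)}=\tilde O(1)$ cells and contains $\tilde O(1)$ corners. It also contains $\tilde O(1)$ local minimizers, because $Z_m$ is strictly convex on each cell by Lemma 2.

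### A.1 Directional derivatives

At a given $\epsilon$, let $\sigma^0$ be the admissible pattern that vanishes on the pairs on the tube. Put $D(\epsilon)=(J^{\sigma^0})'a_m$. This corresponds to the choice made by ImpGrad. For a pair $p=(j,t)$ of group $g$ on the tube, define
$$\beta_p=C_g\operatorname{sign}(r_p)\,a_{m,t}'(H_t^{\sigma^0}/m)^{-1}x_j .$$
These numbers are bounded. Let $\beta_g$ be their sum over group $g$.

**Lemma 4** *Uniformly over interior points and directions $d$, the directional derivative of $Z_m$ is*
$$\sum_g\big[D_gd_g+m^{-1/2}\beta_g(-d_g)_+\big]+o(\|d\|\lambda/m). \tag{A.1}$$

*Proof* An admissible $\sigma$ differs from $\sigma^0$ in $o(\lambda)$ pairs, which changes $(H_t/m)^{-1}$ by $o(\lambda/m)$. By (9),
$$a_m'J^\sigma_g=D_g-m^{-1/2}\sum_p\beta_p+o(\lambda/m), \tag{A.2}$$
where the sum is over the pairs of group $g$ on the tube with $\sigma_p\ne0$. The directional derivative is $a_m'J^\sigma d$ for a cell $\sigma$ containing an initial segment in direction $d$. By the Lipschitz bound on residuals, such a pair has $\sigma_p\neq0$ if $d_g<-K\|d\|/\sqrt m$ and $\sigma_p=0$ if $d_g>K\|d\|/\sqrt m$. In the remaining case it contributes $O(\|d\|/m)$. □

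Call a small cube *critical* if $\|D\|_\infty\le\lambda/\sqrt m$ somewhere in it. By (A.1), every interior local minimizer lies in a critical cube.

### A.2 Critical cubes

**Lemma 5** *Uniformly over $V\in\mathcal K$, each large cube contains $\tilde O(m^{G/4})$ critical cubes.*

*Proof* We first work without conditioning. Fix a group $g$, a long interval, and $z,b\in\mathbb R^N$ with $\|z\|\le\lambda$ and $\|b\|=1$. Let $e_k$ be the left endpoints of the short subintervals, and put
$$\Phi(k)=\sum_{(j,t):\,g(j)=g}b_t'x_j\operatorname{sg}(\rho_j(z_t),e_k).$$
Take $k_0<\dots<k_r$ and $\theta\in\mathbb R^r$. Then $\sum_i\theta_i[\Phi(k_{i-1})-\Phi(k_i)]=\sum_j\zeta_j$, where the $\zeta_j$ are independent. For $j$ in fold $s$ we have $\zeta_j=\sum_{t\ne s}\pi_t(x_j,\xi_j)$, with
$$\pi_t=b_t'x\,\operatorname{sign}(\rho(z_t))\sum_i\theta_i\mathbf 1\{e_{k_{i-1}}<|\rho(z_t)|\le e_{k_i}\}.$$
The folds cannot cancel, because $\sum_s(\sum_{t\ne s}\pi_t)^2\ge\sum_t\pi_t^2$. Hence
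$$\sum_j\mathbb E\zeta_j^2\ge m\sum_t\mathbb E\pi_t^2\ge c\sum_i\theta_i^2(k_i-k_{i-1}).$$
Since $\mathbb P(\zeta_j\ne0)\le1/2$, we have $\operatorname{Var}\zeta_j\ge\mathbb E\zeta_j^2/2$. Also $|\zeta_j|\le K\|\theta\|_\infty$. For small $\theta$, the characteristic function of the vector $Y$ of increments is therefore at most $\exp(-c\sum_i\theta_i^2(k_i-k_{i-1}))$ in modulus. The inequality of Esseen (1968) gives, with $\varrho=m^\eta$,
$$\mathbb P(\|Y\|_\infty\le2\varrho)\le K_r\varrho^r\int_{\|\theta\|_\infty\le1/\varrho}|\mathbb Ee^{i\theta'Y}|\,d\theta\le K_r\prod_i\frac{\varrho}{\sqrt{k_i-k_{i-1}}}.$$
Let $\nu$ be the number of $k$ with $|\Phi(k)|\le m^\eta$. Summing over $k_0,\dots,k_r$ yields $\mathbb E\binom\nu{r+1}\le K_rm^{1/2+r(1/4+\eta)}$. As $r$ is arbitrary, $\mathbb P(\nu>m^{1/4+2\eta})$ decays faster than any power of $m$. So almost surely, for large $m$, $\nu\le m^{1/4+2\eta}$ for all groups, all long intervals, and all $z,b$ in nets of mesh $m^{-1/2}$. This event depends only on the reduced data.

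Now fix $V$ and a large cube. Choose net points $z,b$ nearest to the values of $u$ and $a_m/\|a_m\|$ at its center. Suppose that $\|D(\epsilon)\|_\infty\le\lambda/\sqrt m$ at a point of the cube. Since $S_{tg}=O(\sqrt m)$, equation (9) and Lemma 1(b) give $\sum_tb_t'S_{tg}^{\sigma^0}=\tilde O(1)$. By Lemma 1(c), this sum is within $o(\lambda)$ of $\Phi(k)$, where $k$ indexes the short interval containing $\epsilon_g$. Each coordinate thus has at most $m^{1/4+2\eta}$ possible short intervals. □

Call two small cubes, possibly equal, a *degenerate couple* if they contain points $\epsilon,\tilde\epsilon$ with $v(\epsilon,\tilde\epsilon)\le m^{-1/8}$.

**Lemma 6** *The number of degenerate couples of critical cubes has integral $\tilde O(m^{G-1/16})$ over $\mathcal K$.*

*Proof* The functions $\nabla Z$ and $v$ vary by $\tilde O(m^{-1/4})$ when their arguments move within large cubes, and $D-\nabla Z=\tilde O(m^{-1/4})$. So, throughout two large cubes that contain such a couple, $v\le2m^{-1/8}$ and both gradients are $\tilde O(m^{-1/4})$. By (1), the number of these couples of large cubes has integral at most
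$$Km^G\cdot\tilde O(m^{-G/2})\iint_{v\le2m^{-1/8}}v^{-1}=\tilde O(m^{G/2-1/16}),$$
where the last step uses Lemma 3(a). By Lemma 5, each contains $\tilde O(m^{G/2})$ couples of critical cubes. □

**Lemma 7** *The set of interior local minimizers differs from the set of corners satisfying*
$$0<D_g<\beta_g/\sqrt m\qquad(g=1,\dots,G) \tag{A.3}$$
*by a number of points whose integral over $\mathcal K$ is $o(m^{G/2})$.*

*Proof* Both sets lie in critical cubes. Call a critical cube *exceptional* if $|a_m'J_g^\sigma|\le\lambda/m$ at one of its points, for some $g$ and admissible $\sigma$. A local minimizer that is not a corner has some $\beta_g=0$, so $D_g=o(\lambda/m)$ and its cube is exceptional. At a corner in any other critical cube, (A.2) shows that $|D_g|$ and $|D_g-\beta_g/\sqrt m|$ exceed $\lambda/(2m)$. By (A.1), this corner is a local minimizer exactly when (A.3) holds. It remains to count exceptional cubes, since each contributes $\tilde O(1)$ points.

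Consider first a cube with $\operatorname{vol}J\ge m^{-1/7}$ at its center. If it is exceptional, then for one of its $\tilde O(1)$ patterns the vector $(J^\sigma)'a_m$ at the center is $\tilde O(m^{-1/2})$, with one coordinate $\tilde O(m^{-1})$. By (1), this confines $V$ to a set of measure $\tilde O(m^{-(G+1)/2+1/7})$. The sum over all $O(m^G)$ cubes is $\tilde O(m^{G/2-5/14})$.

Any two of the remaining cubes form a degenerate couple, because $v(\epsilon,\tilde\epsilon)\le K\operatorname{vol}J(\epsilon)$. By Lemma 6, the number of them that are critical has $L^2(\mathcal K)$ norm $\tilde O(m^{G/2-1/32})$. □

### A.3 Convergence of the count

Let $\phi\ge0$ be continuous, and let $\chi\ge0$ be a Lipschitz function supported in $\mathcal K$. For a corner $\epsilon$, define the following functions of $V$:
$$X_\epsilon=m^{G/2}\mathbf 1\{\text{(A.3) holds}\},\qquad X_\epsilon^\delta=k_\delta(D)\prod_g(\beta_g)_+ .$$
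Put $Y_m=m^{-G}\sum\phi(\epsilon)X_\epsilon$ and $Y_m^\delta=m^{-G}\sum\phi(\epsilon)X^\delta_\epsilon$, with sums over corners. By Lemma 7, it suffices to study $Y_m$.

A corner defined by pairs $(j_g,t_g)$ lies within $K/\sqrt m$ of $(|\xi_{j_g}|)_g$. Conversely, the contraction has an interior fixed point whenever $(|\xi_{j_g}|)_g$ lies in $E$ at distance more than $K/\sqrt m$ from the boundary. At that corner,
$$\beta_g=\kappa_g\operatorname{sign}(\xi_{j_g})\,a_{t_g}'x_{j_g}+o(1).$$
Each fold trains on $(T-1)m$ samples of each group, and $\mathbb E(\operatorname{sign}(\xi)b'x)_+=\gamma(b)/2$. The law of large numbers for the empirical measures of the nonquiet samples now shows that $Y_m^\delta$ converges boundedly on $\mathcal K$ to
$$Y^\delta=\int_E\phi\,\omega\,k_\delta(\nabla Z)\,d\epsilon .$$

Expand $\int\chi(Y_m-Y_m^\delta)^2dV$ as a sum over couples of corners $(\epsilon,\tilde\epsilon)$. Fix $\tau>0$ and distinguish three cases.

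*Case 1: $v\ge\tau$.* The vectors $D,\tilde D,\beta,\tilde\beta$ at the two corners are affine in $V$ with bounded coefficients. Use $(D,\tilde D)$ and an orthogonal complement $y$ as coordinates for $V$. This change of variables and its inverse are bounded in terms of $\tau$. The four products in $(X_\epsilon-X_\epsilon^\delta)(X_{\tilde\epsilon}-X_{\tilde\epsilon}^\delta)$ are supported where $\|(D,\tilde D)\|\le K(\delta+m^{-1/2})$. Integrating any one of them against $\chi$ over $(D,\tilde D)$ therefore gives
$$\Big[\chi\prod_g(\beta_g)_+(\tilde\beta_g)_+\Big](0,0,y)+O_\tau(\delta+m^{-1/2}).$$
The main terms cancel, so these couples contribute $O_\tau(\delta+m^{-1/2})$.

*Case 2: $m^{-1/8}<v<\tau$.* By Lemma 1(b), the two finite-sample Jacobians together have volume at least $v/2$. By (1), each of the four products has integral at most $K/v$. A large cube has at most $Km^{G/2}$ corners, and $v$ varies by $o(m^{-1/8})$ within large cubes. The contribution is thus at most $K\iint_{v<2\tau}v^{-1}\le K\tau^{1/2}$.

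*Case 3: $v\le m^{-1/8}$.* Discard the two negative products. The products $X_\epsilon X_{\tilde\epsilon}$ contribute $\tilde O(m^{-1/16})$ by Lemma 6. The products $X^\delta_\epsilon X^\delta_{\tilde\epsilon}$ contribute at most $K\delta^{-2G}\operatorname{Leb}\{v\le2m^{-1/8}\}$, which tends to zero.

Together these bounds give
$$\limsup_m\int\chi\,(Y_m-Y^\delta)^2\,dV\le K_\tau\delta+K\tau^{1/2}.$$
Hence $Y^\delta$ is Cauchy in $L^2(\chi\,dV)$ as $\delta\to0$, and $Y_m$ has the same limit. Apply this to a countable dense family of nonnegative $\phi$ that includes $1$. It follows that $m^{-G/2}\mu_m$ converges weakly, in probability, to a measure $\Lambda$ satisfying (7). This proves (a), and Lemma 7 gives (c).

For (b), take a nonzero $\phi\ge0$ supported in $O$. The $L^2$ convergence and Fatou's lemma give
$$\int\chi\,\Lambda(\phi)\,dV\ge\int_E\frac{\phi(\epsilon)}{\operatorname{vol}J(\epsilon)}\Big(\int_{\{V:\,J(\epsilon)'a(\epsilon)=0\}}\chi\,\omega\Big)d\epsilon .$$
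Choose $\epsilon$ with $\phi(\epsilon)>0$ and $J(\epsilon)$ of full rank. The inner affine space has dimension $N-G>G$, so it contains a point outside $GU(E)$. There $\omega>0$. If $\chi$ is positive at that point, the inner integral is positive for all nearby $\epsilon$. Since $V$ has a positive conditional density, (b) follows.

For (d), note that the joint law of $V$ and the restricted processes is equivalent to a product law. We may thus fix $V$ and assume that $a$ never vanishes. As $\epsilon$ decreases, (6) shows that $\nabla Z$ is a continuous semimartingale with locally bounded drift. Its quadratic variation has the continuous positive rate $\kappa_1^2f_1\|Pa\|^2$. After localization, a time change and Girsanov's theorem, it is a Brownian motion. It therefore accumulates local time immediately after its first zero. Almost surely it is nonzero at both endpoints. So either $\Lambda(E)>0$, or $\nabla Z$ has no zero. In the latter case, for large $m$, there are no critical cubes and $\mu_m(E)=0$. □

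## Appendix B: Proof of Theorem 2

Let $\Gamma$ be the feasible set of $(C,\epsilon)$, with $C$ fixed in case (a). Define
$$M_m(V)=\max_\Gamma(-Z_m),\qquad M(V)=\max_\Gamma(-Z).$$
These functions are convex, and $M_m\to M$ locally uniformly. We show that a minimizer with too few pairs on the tube gives $M_m$ a curvature that $M$ does not have.

We use Alexandrov's theorem in the following form. If a function on Euclidean space becomes convex after adding a quadratic, then its subdifferential is single valued and differentiable at almost every point. The resulting Hessian is the density of the absolutely continuous part of the distributional Hessian (Evans and Gariepy 1992, Sect. 6.4; Rockafellar and Wets 1998, Chap. 13).

### B.1 Minimizers of the limiting objective

**Lemma 8** *Almost surely there are null sets $\mathcal N_g\subset\mathbb R$ with the following property. For all $C$ and $V$, and after adding any affine functions to $A_1,\dots,A_G$, every minimizer of $Z$ with $a\ne0$ has $\epsilon_g\in\mathcal N_g$.*

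*Proof* Fix an interior $e$ and put $\Delta_r=A_g(e+r)+A_g(e-r)-2A_g(e)$. As $r\to0$, $r^{-3/2}\Delta_r$ converges in law to a nondegenerate Gaussian vector. It depends only on the increments of $W_g$ near $q_g(e)$. By Blumenthal's zero-one law, it almost surely visits every open ball for arbitrarily small $r$. Let $\mathcal N_g$ consist of $\epsilon_-,\epsilon_+$ and the points $e$ where this fails. It is null by Fubini's theorem, and affine functions do not affect it.

The $\kappa_g$ have Lipschitz derivatives. Hence the symmetric second difference of $Z$ in coordinate $g$ is $\kappa_ga'P\Delta_r+O(r^2)$. If $\epsilon_g\notin\mathcal N_g$ and $a\ne0$, this is negative for some small $r$, so $\epsilon$ is not a minimizer. □

**Lemma 9** *Almost surely, for almost every $V$, all minimizers of $Z$ share the same values $\epsilon^*$ and $\kappa^*$. In case (a), $\nabla^2M(V)=0$. In case (b), the range of $\nabla^2M(V)$ lies in the span of the vectors $PA_g(\epsilon_g^*)$.*

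*Proof* Replace $A_g(e)$ by $A_g(e)+\alpha_g+e\,b_g$, and regard $M$ as a function of $\theta=(V,\alpha,b)$. The function $Z$ is quadratic in $\theta$ with coefficients bounded on $\Gamma$, so Alexandrov's theorem applies. At any minimizer, $-\nabla_\theta Z$ is a subgradient of $M$, and
$$\nabla_VZ=-U,\qquad\nabla_{\alpha_g}Z=\kappa_gPa,\qquad\nabla_{b_g}Z=\epsilon_g\kappa_gPa .$$
Since $\dim\Gamma<N$, for almost every $\theta$ the vector $a$ vanishes nowhere on $\Gamma$. These formulas then express $\kappa_g$ and $\epsilon_g$ as smooth functions of $\theta$ and the subgradient. Thus $\kappa^*$ and $\epsilon^*$ are unique and differentiable at almost every $\theta$.

By Lemma 8, the values of $\epsilon_g^*$ at these points lie in a null set. If a function of one variable is differentiable on a set and maps it to a null set, its derivative vanishes almost everywhere on that set (Serrin and Varberg 1969). Applying this on coordinate lines gives $\nabla\epsilon^*=0$ almost everywhere.

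Now differentiate $\nabla_VM=\sum_g\kappa_g^*PA_g(\epsilon_g^*)$ in $V$, with $A_g$ denoting the shifted function. Only the derivatives of the $\kappa^*_g$ remain. In case (a) these vanish too, since $\kappa^*$ is a function of $\epsilon^*$. The claim therefore holds for almost every shift $(\alpha,b)$. By Fubini's theorem it holds almost surely for some fixed shift. By Lemma 3(c) it holds almost surely with no shift. □

### B.2 Minimizers of the cross-validation objective

Let $\mathcal B_m$ be the set of $V$ for which some global minimizer is not a vertex of some cell containing it. That minimizer can move within the cell in two opposite directions $\pm d$. By Lemma 2, $p_m=J^\sigma d/\|J^\sigma d\|$ is well defined. All sets involved are semialgebraic, so $p_m$ can be chosen measurably. Optimizing along this segment gives, for small $z$,
$$M_m(V+z)\ge M_m(V)+z'u+\frac{(z'p_m)^2}{2p_m'Qp_m}.$$
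Hence $\nabla^2M_m\succeq c\,\mathbf 1_{\mathcal B_m}p_mp_m'$ almost everywhere.

Let $\Sigma$ be any weak-star limit of the bounded functions $\mathbf 1_{\mathcal B_m}p_mp_m'$. The distributional Hessians of $M_m$ converge to that of $M$, and their singular parts are positive semidefinite. It follows that $c\Sigma\preceq\nabla^2M$ almost everywhere.

Let $\Pi(V)$ be the identity in case (a), and the projection orthogonal to all $PA_g(\epsilon^*_g)$ in case (b). Lemma 9 gives $\operatorname{tr}(\Pi\Sigma)=0$. Therefore
$$\mathbf 1_{\mathcal B_m}\|\Pi p_m\|^2\to0\quad\text{locally in }L^1 .$$
In case (a), $\|\Pi p_m\|=1$. In case (b), for almost every $V$, the values of $(\kappa,\epsilon)$ at the minimizers converge to $(\kappa^*,\epsilon^*)$. Then $\Pi J^\sigma$ converges to the matrix with columns $-\kappa_g^*\Pi PB_g(\epsilon_g^*)$, which is injective by Lemma 3(b). So $\|\Pi p_m\|\ge c(V)>0$ for large $m$. In both cases $\mathbf 1_{\mathcal B_m}\to0$ locally in measure.

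Outside $\mathcal B_m$, every global minimizer is a vertex of each cell containing it. A vertex has at least $G$ tight constraints. The box supplies one for each coordinate that is not free, and the others come from distinct pairs on the tube. This proves (b) and the first assertion of (a).

For fixed $C$, the cells have finitely many vertices and edges, and these do not depend on $V$. The derivative $a_m'J^\sigma d$ along an edge at a vertex vanishes only for $V$ in a hyperplane. At a minimizer, all such derivatives are therefore almost surely positive. The edges generate the tangent cone of each cell, and $Z_m$ is convex on the cell. This gives the linear growth in (a).

For (c), consider $V=0$ and $A_g(e)=(e-\bar e)^2z$, where $\bar e$ is the midpoint of $[\epsilon_-,\epsilon_+]$ and $z\ne0$. For every $C$, the function $Z=\frac G2\|U\|^2$ vanishes only at the center of $E$. By Lemmas 1(a) and 3(c), every uniform neighborhood of this configuration has positive probability. Uniform convergence of $Z_m$ to $Z$ proves (c).

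For (d), Lemma 3(a) shows that $GU$ is a local diffeomorphism on some $N$-dimensional slice through the center of $E$. Since $Qu\to GU$ uniformly, Brouwer's theorem shows that for large $m$ the image under $Qu$ of the interior of $E$ contains a fixed ball. With positive conditional probability $V$ lies in this ball, so that $V=Qu(\hat\epsilon)$ for an interior $\hat\epsilon$. Then
$$Z_m(\epsilon)-Z_m(\hat\epsilon)=\tfrac12(u(\epsilon)-u(\hat\epsilon))'Q(u(\epsilon)-u(\hat\epsilon)).$$
This is nonnegative and $O(\|\epsilon-\hat\epsilon\|^2)$. Hence $\hat\epsilon$ is a global minimizer at which $\mathcal L$ is differentiable. □
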